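# Dual ellipsoids and the square-root barrier in separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a closed convex function on a space of fixed dimension, with an epigraph that is solid and includes no line. Consider minimizing a linear function plus $f(x_1)+\dots+f(x_n)$ over an affine space that can be reached only by solving weighted least-squares problems. For every such $f$ we determine, up to a logarithmic factor, the worst-case number of these problems that a deterministic method must solve to halve the duality gap from a central starting pair, all other computation being free. The answer is read off from the best dual ellipsoids for the level sets of $f$ and its conjugate. A gap theorem follows. The number is $\sqrt n$, up to a logarithmic factor, unless the Bregman divergence of $f$ is symmetric within a constant factor. In that case it is $O(n^{1/3-\epsilon})$ for some $\epsilon>0$.

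## 1 Introduction

Let $E$ be a real vector space of dimension $d$, with dual $E^*$. Let $f:E\to\mathbb R\cup\{+\infty\}$ be a closed convex function whose epigraph has interior points and includes no line. We call such a function *regular*, and put

$$f_*(s):=\sup_x\{-\langle s,x\rangle-f(x)\},\qquad G(x,s):=f(x)+f_*(s)+\langle s,x\rangle\ge 0 .$$

(Little is lost on a first reading by taking $E=\mathbb R$.) For vectors $x\in E^n$ and $s\in(E^*)^n$ with $n$ blocks, $G(x,s)$ means $\sum_iG(x_i,s_i)$.

Given a subspace $L\subseteq E^n$ with annihilator $L^\perp$, we study the problem

$$\min\ \langle s^0,x\rangle+\sum_i f(x_i),\quad x\in x^0+L,\tag{1.1}$$

and its dual

$$\min\ \langle s,x^0\rangle+\sum_i f_*(s_i),\quad s\in s^0+L^\perp.\tag{1.2}$$

A pair $(x,s)$ is *feasible* if it lies in these affine spaces and $G(x,s)$ is finite. The two objective values then add up to $\langle s^0,x^0\rangle+G(x,s)$, so $G(x,s)$ is the duality gap. When $f$ is the indicator function of a cone $K$, this is conic programming over $K^n$. Other choices of $f$ give $\ell_p$ regression, logistic regression and entropy maximization.

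The expensive step in most fast methods for (1.1) is to optimize a linear function over the intersection of one of the affine spaces with an ellipsoid. Todd [17] emphasized that the primal and dual steps share one factorization when the two ellipsoids are dual. He asked for the largest dual ellipsoids inscribed in a cone and its dual, and showed that the Nesterov–Todd scaling [14] provides them for symmetric cones. Behind this lies a question of complexity: how many such steps are needed, and does the best pair of dual ellipsoids determine that number?

To make the question precise, we use the following model. In one *call*, a method chooses $r\in E^n$ and any self-adjoint positive definite operator $H:E^n\to(E^*)^n$. It receives the point of $L$ nearest to $r$ in the norm $\|v\|_H:=\langle Hv,v\rangle^{1/2}$, whose dual norm we write $\|\cdot\|^*_H$. One call solves a primal or dual ellipsoidal subproblem, or a symmetric Newton system with one right-hand side. Methods are deterministic. They know $f$ and $(x^0,s^0)$ and may compute without limit, but they learn about $L$ only through calls.

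Let $Q_f(n)$ be the least number of calls that suffices, for every $L$ and every *central start* $(x^0,s^0)$, to find a feasible pair with at most half the initial gap. Central starts are defined in Section 2. For linear programming they are the positive pairs whose products $x^0_is^0_i$ agree within a fixed factor.

Our answer involves a version of Todd's problem posed in the $d$-dimensional space $E$. We ask a single pair of dual ellipsoids to fit the level sets of $G(\cdot,s)$ and $G(x,\cdot)$ at all levels in a range of ratio $R$. Let $\kappa(R)$, defined in (2.5), measure how well this can be done, and put

$$T(n):=\sup_{1\le R\le n}\min\{\kappa(R),\,n/R\}.\tag{1.3}$$

We prove that, for every regular $f$ and every $n$,

$$c\,T(n)\ \le\ Q_f(n)\ \le\ C\,T(n)\log(2T(n)),\tag{1.4}$$

where $c$ and $C$ are positive and depend only on $d$. The method behind the upper bound can be iterated to any accuracy at the same cost per halving.

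We then show that $T(n)$ has only two kinds of behavior.

- If the Bregman divergence of $f$ is not symmetric within a constant factor, then $T(n)$ is of order $\sqrt n$.
- If it is symmetric within a factor $M$, then $T(n)=O(n^{(M-1)/(3M+1)})$.

Thus the square-root barrier can be broken exactly for functions of the second kind, and no function has a complexity exponent in $[1/3,1/2)$. For $|x|^p$ with $1<p<\infty$ the exponent is $|p-2|/(2p+|p-2|)$, so every value in $[0,1/3)$ occurs.

Several upper bounds precede ours. The theory of Nesterov and Nemirovskii [13] gives $O(\sqrt n)$ steps per halving along a central path, for every regular $f$. For $|x|^p$, Bubeck, Cohen, Lee and Li [3] obtained the exponent $|1/2-1/p|$. Adil, Kyng, Peng and Sachdeva [2] reached the exponent above by extending the width reduction of Christiano et al. [4]; see also [6]. Our lower bound shows that this exponent is optimal in the present model. The bounds of order $n^{1/3}$ in [1], for losses such as the logistic one, depend on further parameters of the instance and do not conflict with (1.4). One factorization per constant reduction, a feature of our method, also appears in [3] and in the linear programming algorithm of Jiang, Kyng and Zöcklein [8].

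On the side of lower bounds, Todd and Ye [18] treat a particular family of interior-point methods, and [3] bounds the parameters of barriers. Our lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [12], and it allows dense, adaptively chosen operators $H$.

Section 2 defines central pairs and the function $\kappa$. Section 3 proves (1.4) and the gap theorem. Section 4 gives examples and states the limits of the results.

## 2 Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $d$.

Since $f$ is regular, so is $f_*$, and $(f_*)_*=f$. Every statement below therefore has a dual, with the two arguments of $G$ exchanged. For $x,v\in\operatorname{dom}f$ and $s,u\in\operatorname{dom}f_*$, expanding the definition gives

$$\langle u-s,v-x\rangle=G(v,u)+G(x,s)-G(v,s)-G(x,u).\tag{2.1}$$

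From $(f_*)_*=f$ we get, for every $w\in E$,

$$G(x+w,s)=G(x,s)+\sup_u\{-\langle u-s,w\rangle-G(x,u)\}.\tag{2.2}$$

In particular $\inf_uG(x,u)=0$. Both identities also hold for vectors with $n$ blocks. A pair with $G(x,s)=0$ is *complementary*; this means that $-s$ is a subgradient of $f$ at $x$.

A pair $(x,s)\in E\times E^*$ with gap $\delta:=G(x,s)\in(0,\infty)$ is *central* if

$$\delta\,G(v,u)\le\gamma\,(G(v,s)+\delta)\,(G(x,u)+\delta)\quad\text{for all }v,u.\tag{2.3}$$

Here $\gamma$ is the constant of the next lemma, which shows that central pairs are plentiful.

**Lemma 2.1** *There are $\gamma\ge1$ and $c_0\in(0,1)$, depending only on $d$, with the following property. For every $\delta>0$ and $(v,u)\in E\times E^*$, there is a central pair $(x,s)$ with*
$$c_0\delta\le G(x,s)\le\delta\quad\text{and}\quad\langle u-s,v-x\rangle\ge0 .$$

**Proof:** Identify $E$ and $E^*$ with $\mathbb R^d$. Let $K$ be the closed cone generated by the points $(x,t,1)$ with $t\ge f(x)$. It is solid and pointed, and $(s,1,r)\in K^*$ exactly when $r\ge f_*(s)$.

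By [13, Chapter 2], $K$ has a $\theta$-logarithmically homogeneous self-concordant barrier $F$, with $\theta\ge1$ depending only on $d$. We use the following standard properties, where $X\in\operatorname{int}K$ and $H=F''(X)$:

- $\|X\|_H=\|F'(X)\|^*_H=\sqrt\theta$;
- the unit $H$-ball about $X$ lies in $K$;
- the dual unit ball about $-F'(X)$ lies in $K^*$.

Put $\mu:=\delta/(3\theta)$ and minimize
$$\mu F(x,t,1)+t+\langle u,x\rangle+\tfrac12|x-v|^2 .$$
A minimizer $X=(x,t,1)$ exists. Indeed, $F$ decreases at most logarithmically at infinity, while the other terms together grow at least linearly on the epigraph. The optimality condition says that $S:=-\mu F'(X)$ has the form $(s,1,r)$ with $u-s=v-x$.

Choose $Y=(h,*,0)$ with $\|Y\|_H=1/2$ such that $\mu HY$ has the form $(k,0,*)$. This imposes only two linear conditions in dimension $d+2$, and it gives $\langle k,h\rangle=\mu/4$. For $\sigma\in\{0,1,-1\}$ put
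$$X_\sigma:=X+\sigma Y,\quad S_\sigma:=S+\sigma\mu HY,\quad x_\sigma:=x+\sigma h,\quad s_\sigma:=s+\sigma k .$$
Then $\langle S_\sigma,X_\sigma\rangle\le\mu(\sqrt\theta+\frac12)^2\le\delta$. This scalar product is the sum of $G(x_\sigma,s_\sigma)$ and the two nonnegative epigraph slacks, so each of the three is at most $\delta$.

The balls of radii $1/2$ about $X_\sigma$ and $\mu/2$ about $S_\sigma$ lie in $K$ and $K^*$. Hence, for $V=(v',f(v'),1)$ and $U=(u',1,f_*(u'))$,
$$G(v',u')=\langle U,V\rangle\le\|U\|_H^*\|V\|_H\le\frac4\mu\langle U,X_\sigma\rangle\langle S_\sigma,V\rangle\le\frac4\mu\,(G(x_\sigma,u')+\delta)(G(v',s_\sigma)+\delta).$$
So if $G(x_\sigma,s_\sigma)\ge\mu/8$, the pair $(x_\sigma,s_\sigma)$ satisfies (2.3) with $\gamma=12\theta(24\theta)^2$, and we may take $c_0=1/(24\theta)$.

If $G(x,s)\ge\mu/8$, take $\sigma=0$. Otherwise (2.1) gives $G(x_\sigma,s_\sigma)\ge\mu/4-G(x,s)\ge\mu/8$ for both signs. The average of $\langle u-s_\sigma,v-x_\sigma\rangle$ over the two signs is $|v-x|^2+\mu/4$, so one of them works. $\square$

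A *central start* is a pair $(x^0,s^0)$ whose $n$ blocks are central, with all their gaps in one interval $[c_0\delta,\delta]$.

Now let $(x,s)\in E\times E^*$ be central with gap $\delta$. By (2.1) and (2.3),

$$|\langle u-s,v-x\rangle|\le(\gamma+1)\,(G(v,s)+\delta)\,(G(x,u)+\delta)/\delta.\tag{2.4}$$

The level sets of $G(\cdot,s)$ and $G(x,\cdot)$ at positive levels are closed and solid, and (2.4) then shows that they are compact. In particular there are $v^\circ$ and $u^\circ$ with $G(v^\circ,s)=G(x,u^\circ)=0$.

For $R\ge1$, collect the level sets between $\delta$ and $R\delta$, each scaled as it would be for a quadratic function:
$$A_R:=\{(v-x)/\sqrt t:\ \delta\le t\le R\delta,\ G(v,s)\le t\},$$
$$B_R:=\{(u-s)/\sqrt t:\ \delta\le t\le R\delta,\ G(x,u)\le t\}.$$
We enclose these sets in dual ellipsoids, making the product of the radii as small as possible:

$$\omega_R(x,s):=\inf_H\ \max_{a\in A_R}\|a\|_H\,\max_{b\in B_R}\|b\|^*_H,\qquad \kappa(R):=\sup_{(x,s)\text{ central}}\omega_R(x,s).\tag{2.5}$$

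To see the connection with [17], let $f$ be the indicator function of a cone $K$. Let $\alpha_x(H)$ and $\alpha_s(H)$ be the radii of the largest dual balls about $x$ and $s$ inside $K$ and $K^*$. The maximum of $\|v\|_H$ over $\{v\in K:\langle s,v\rangle\le t\}$ is $t/\alpha_s(H)$. Hence $\omega_R(x,s)$ is within a factor 4 of $R\langle s,x\rangle/\sup_H\alpha_x(H)\alpha_s(H)$, and we recover Todd's problem.

**Lemma 2.2** *Let $(x,s)$ be central with gap $\delta$, and let $\pi_R:=\max\{|\langle b,a\rangle|:a\in A_R,\ b\in B_R\}$.*

*(a) We have $\pi_R\le\omega_R(x,s)\le\sqrt d\,\pi_R$. Moreover $1\le\kappa(R)\le CR$, so that $1\le T(n)\le C\sqrt n$.*

*(b) If $\|a\|_H\le\varrho$ on $A_R$, and $G(v,s)\le t$ with $t\ge R\delta$, then $\|v-x\|_H\le2\varrho\,t/\sqrt{R\delta}$.*

**Proof:** The first inequality holds because the norms are dual. For the second, use John's theorem [9]: the convex hull of $\pm A_R$ lies in a centered ellipsoid and contains that ellipsoid shrunk by the factor $\sqrt d$. Next, (2.4) gives $\pi_R\le4(\gamma+1)R$. Finally (2.1) gives $\langle u^\circ-s,v^\circ-x\rangle\ge\delta$, so $\pi_R\ge1$.

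For (b), put $\lambda:=t/(R\delta)$ and $v':=v^\circ+(v-v^\circ)/\lambda$. By convexity $G(v',s)\le R\delta$, and $v-x=\lambda(v'-x)+(1-\lambda)(v^\circ-x)$. $\square$

## 3 Results

We begin with the upper bound in (1.4). While the known directions in $L$ and $L^\perp$ do not suffice to make progress, duality supplies a certificate of this fact. The first lemma shows how to exclude all certificates. It is stated in Euclidean coordinates, and all its calls use $H=I$.

**Lemma 3.1** *Let $x,s,\bar x,\bar s\in(\mathbb R^d)^n$, $\Delta>0$ and $T\ge1$. For a pair $(v,u)$, let $z_1,\dots,z_{2n}\in\mathbb R^d$ be the blocks of $z:=(v-\bar x,u-\bar s)$. Suppose $Z$ is a known compact convex set of pairs on which*
$$\langle u-s,v-x\rangle\ge\Delta/2\quad\text{and}\quad\sum_i\min\{|z_i|^2,\sqrt\Delta\,|z_i|\}\le T\Delta .$$
*Then $CT\log(2T)$ calls suffice to find subspaces $L_0\subseteq L$ and $M_0\subseteq L^\perp$ such that no pair in $Z$ satisfies*

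$$v-x\perp M_0,\qquad u-s\perp L_0.\tag{3.1}$$

**Proof:** A call with vector $r$ reveals the components of $r$ in $L$ and $L^\perp$. Let $L_0$ and $M_0$ be the spans of the components revealed so far, so that $V:=L_0+M_0$ contains every vector submitted. Under (3.1), the projections of $v-x$ and $u-s$ on $V$ lie in $L_0$ and $M_0$ respectively. Therefore

$$\langle u-s,v-x\rangle\le\operatorname{dist}(v-x,V)\,\operatorname{dist}(u-s,V).\tag{3.2}$$

Put $\lambda:=2+\log_2T$ and $\tau:=\lambda\sqrt\Delta$. Let $\phi(a)$ equal $|a|^2/2$ for $|a|\le\tau$ and $\tau|a|-\tau^2/2$ otherwise. Then $\Phi(z):=\sum_i\phi(z_i)$ is convex and differentiable, and $\Phi\le\lambda T\Delta$ on $Z$.

In round $k=1,2,\dots$, stop if no pair in $Z$ satisfies (3.1). Otherwise do the following.

1. Among those pairs choose $(v^k,u^k)$ minimizing $\Phi$, and let $z^k$ be the corresponding vector.
2. Submit $v^k-x$ and $u^k-s$.
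3. *Mark* each unmarked index $i$ with $|z_i^k|>\tau/2$, and submit the $d$ coordinate vectors of its block.

Put $z^0:=0$. For $0\le j<k$ we have $\langle\Phi'(z^j),z^k-z^j\rangle\ge0$, because constraints only accumulate. Also $\phi$ is quadratic within distance $\tau/2$ of any point of norm at most $\tau/2$. Hence

$$\Phi(z^k)-\Phi(z^j)\ge\frac12\sum_{i:\,|z^j_i|\le\tau/2}\min\{|z^k_i-z^j_i|,\tau/2\}^2.\tag{3.3}$$

Apply (3.2) to $(v^{k+1},u^{k+1})$. The space $V$ contains $v^k-x$, $u^k-s$ and all marked blocks. So the sum of $|z_i^{k+1}-z^k_i|^2$ over unmarked $i$ is at least $\Delta$. Since $\tau^2/4\ge\Delta$, (3.3) shows that $\Phi$ increases by at least $\Delta/2$. The number $N$ of rounds is thus at most $1+2\lambda T$.

To count the marks we use dyadic chaining, as in the Rademacher–Menshov inequality. Let $l:=\lfloor\log_2N\rfloor+1$. If $i$ is marked in round $k$, split $[0,k]$ into at most $l$ dyadic intervals $[j,j']$. At each left endpoint $|z_i^j|\le\tau/2$. The numbers $\min\{|z_i^{j'}-z_i^j|,\tau/2\}$ add up to at least $\tau/2$, so their squares add up to at least $\tau^2/(4l)$.

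Now sum (3.3) over all dyadic intervals in $[0,N]$. The left-hand sides total at most $l\lambda T\Delta$. So there are at most $8l^2T/\lambda\le C\lambda T$ marks. $\square$

Write $T:=T(n)$. Say that a feasible pair $(x,s)$ is *at level $\delta$* if $G(x,s)\le2n\delta$ and we know a reference pair $(\bar x,\bar s)$, not necessarily feasible, with two properties. First, its blocks are central, with gaps $\delta_i\in[c_0\delta,\delta]$. Second,

$$G(v,\bar s)+G(\bar x,u)\le(4d+4)\,\big(G(v,s)+G(x,u)+n\delta\big)\quad\text{for all }v,u.\tag{3.4}$$

A central start is at some level $\delta$, with itself as reference. We show how to pass from level $\delta$ to level $\delta/2$.

Put $\Delta:=n\delta$ and $\ell(v,u):=G(v,s)+G(x,u)$. By (3.4), $\ell$ has compact level sets. Hence the blocks of $x$ and $s$ are interior to the domains of $f$ and $f_*$ [15, Corollary 14.2.2].

Let $\Gamma$ be the set of pairs $(x',s')$ whose $n$ blocks are central with gaps in $[c_0\delta/2,\delta/2]$. For a finitely supported probability measure $\mu$ on $\Gamma$, define
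$$J_\mu(v,u):=\mathbb E_\mu\big[G(v,s')+G(x',u)\big]-\ell(v,u)+G(x,s).$$
The terms $f(v_i)$ and $f_*(u_i)$ cancel, so $J_\mu$ is affine in $(v,u)$. Our certificates form the compact convex set
$$Z:=\{(v,u):\ \ell(v,u)\le5\Delta,\ \ J_\mu(v,u)\ge\Delta\text{ for all }\mu\}.$$

We check the hypotheses of Lemma 3.1. If $\mu$ is the point mass at $(x',s')$, two uses of (2.1) give
$$J_\mu(v,u)=G(x',s')-\langle u-s',v-x'\rangle+\langle u-s,v-x\rangle .$$
Choosing each block of $(x',s')$ by Lemma 2.1 shows that $\langle u-s,v-x\rangle\ge\Delta/2$ on $Z$.

Next let $R:=\max\{1,n/(2T)\}$. If $R=n/(2T)$, then (1.3) gives $\kappa(R)\le T$, and otherwise $\kappa(R)=\kappa(1)\le C$. For each reference block choose $H_i$ so that both maxima in (2.5) are at most $\sqrt{2\kappa(R)}$. We use coordinates in which every $H_i$ is the identity.

With $t_i:=\max\{\delta_i,G(v_i,\bar s_i)\}$, the definition of $A_R$ and Lemma 2.2(b) give
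$$|v_i-\bar x_i|^2\le CTt_i\ \text{ if }t_i\le R\delta_i,\qquad\sqrt\Delta\,|v_i-\bar x_i|\le CTt_i\ \text{ otherwise.}$$
By (3.4), $\sum_it_i\le C\Delta$ on $Z$. The same estimates hold for $u$. So Lemma 3.1 applies with $CT$ in place of $T$, and it yields $L_0$ and $M_0$ after $CT\log(2T)$ calls.

It remains to extract the new pair, which needs no further calls. On the compact convex set defined by (3.1) and $\ell\le5\Delta$, we now have $\inf_\mu J_\mu<\Delta$ everywhere. By the minimax theorem [16], a single $\mu$ has $J_\mu<\Delta$ on this whole set.

The point $(x,s)$ satisfies (3.1), is interior to the domain of $\ell$, and has $\ell(x,s)\le4\Delta$. So there are Lagrange multipliers [15, Theorem 28.2] $\nu\ge0$, $p\in L_0$ and $q\in M_0$ with
$$J_\mu(v,u)\le\Delta+\nu(\ell(v,u)-5\Delta)+\langle u-s,p\rangle+\langle q,v-x\rangle$$
throughout that domain. Put $x^+:=x+p/(1+\nu)$ and $s^+:=s+q/(1+\nu)$. The inequality becomes
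$$\mathbb E_\mu[G(v,s')+G(x',u)]\le(1+\nu)\big[\ell(v,u)+\langle u-s,x^+-x\rangle+\langle s^+-s,v-x\rangle\big]-G(x,s)-5\nu\Delta+\Delta .$$

The left side is nonnegative, so the bracket is bounded below. By (2.2) and its dual, $x^+$ and $s^+$ lie in the domains, and $(x^+,s^+)$ is feasible.

Let $\ell^+(v,u):=G(v,s^+)+G(x^+,u)$. By (2.1) and $\langle q,p\rangle=0$, the bracket equals $\ell^+(v,u)+G(x,s)-G(x^+,s^+)$. Using $G(x,s)\le2\Delta$, we obtain

$$0\le\mathbb E_\mu[G(v,s')+G(x',u)]\le(1+\nu)\big(\ell^+(v,u)-G(x^+,s^+)\big)-3\nu\Delta+\Delta.\tag{3.5}$$

Since $\inf\ell^+=0$, this gives $G(x^+,s^+)\le\Delta$ and $\nu\le1/3$. The right side of (3.5) is then at most $2\ell^+(v,u)+\Delta$.

The contribution of block $i$ to the expectation depends only on the mean of $(x'_i,s'_i,f(x_i')+f_*(s_i'))\in\mathbb R^{2d+1}$. By Carathéodory's theorem, that mean is a convex combination of at most $2d+2$ of its values. Take the one of largest weight as the new reference block. All terms are nonnegative, so (3.5) gives (3.4) for $(x^+,s^+)$ and $\delta/2$.

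Thus $(x^+,s^+)$ is at level $\delta/2$. A central start at level $\delta$ has gap at least $c_0n\delta$, so repeating the step yields

**Theorem 3.1** *Let $f$ be regular and $0<\epsilon<1$. There is a deterministic method that, from any central start and for any $L$, finds a feasible pair with gap at most $\epsilon\,G(x^0,s^0)$ in*
$$C\,T(n)\log(2T(n))\log(2/\epsilon)$$
*calls. It uses at most $C\log(2/\epsilon)$ different operators $H$, all block diagonal.* $\square$

We turn to the lower bound, for which we need three facts about Euclidean space. The first lets an adversary answer a call while keeping two incompatible possibilities open.

**Lemma 3.2** *Let $r,y,g,y',g'$ be vectors in a Euclidean space. Suppose that $y'$ and $g'$ are nonzero and orthogonal to each other and to $r,y,g$, and that $|y'||g'|\ge3|\langle g,y\rangle|$. Then some $p$ satisfies*
$$\langle p,r-p\rangle=\langle g+g',p\rangle=\langle y+y',r-p\rangle=0 .$$

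**Proof:** We may assume $r\ne0$. Rescale $(y,y')$ and $(g,g')$ so that $|y'|=|g'|=1$. Then $\eta:=\langle g,y\rangle$ has $|\eta|\le1/3$.

The positive definite system $2z+4\langle y,z\rangle y+4\langle g,z\rangle g=r$ has a solution $z$ in the span of $r,y,g$. Put $\alpha:=\langle g,z\rangle$, $\beta:=\langle y,z\rangle$, $p_0:=z+4\beta y$ and $p_1:=z+4\alpha g$, so that $p_0+p_1=r$. The vector
$$p:=p_0-\langle g,p_0\rangle g'+\langle y,p_1\rangle y'$$
satisfies the two linear equations, and
$$\langle p,r-p\rangle=\langle p_0,p_1\rangle-\langle g,p_0\rangle^2-\langle y,p_1\rangle^2=|z|^2+(3-16\eta^2)(\alpha^2+\beta^2)\ge0 .$$
The dimension is at least three, so the linear equations hold on a whole line through $p$. Along it $\langle p,r-p\rangle$ tends to $-\infty$, and therefore vanishes somewhere. $\square$

The second fact says that most coordinate vectors $e_j$ can be moved into a subspace of small codimension by a small, flat correction. Its leave-one-out proof is modeled on Cohen et al. [5].

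**Lemma 3.3** *Let $W\subseteq\mathbb R^n$ be a subspace of dimension at most $k$, and let $B$ be a positive integer. For all but at most $4kn/B$ indices $j$, there is $w^j\in\mathbb R^n$ with*
$$e_j-w^j\perp W,\qquad\|w^j\|_\infty\le2B/n,\qquad|w^j|\le2\sqrt{B/n}.$$

**Proof:** Draw indices $i_0,\dots,i_B$ independently and uniformly. Let $\Pi$ be the orthogonal projection of $\mathbb R^{B+1}$ onto $\{(\varphi_{i_0},\dots,\varphi_{i_B}):\varphi\in W\}$. Its trace is at most $k$. By symmetry, the event $\mathcal E:=\{\Pi_{00}\le1/2\}$ fails with probability at most $2k/B$. Hence $\Pr(\mathcal E\mid i_0=j)\ge1/2$ for all but at most $4kn/B$ indices $j$.

On $\mathcal E$, put $a_l:=\Pi_{0l}/(1-\Pi_{00})$ for $l\ge1$. Then $\varphi_{i_0}=\sum_la_l\varphi_{i_l}$ for all $\varphi\in W$, and $\sum_la_l^2=\Pi_{00}/(1-\Pi_{00})\le1$. Let
$$w^j:=\mathbb E\Big[\sum_{l\ge1}a_le_{i_l}\ \Big|\ \mathcal E,\ i_0=j\Big].$$
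Then $e_j-w^j\perp W$, and $|a_l|\le1$ gives the bound on $\|w^j\|_\infty$. Finally, any unit vector $\psi$ has $\langle w^j,\psi\rangle\le2\,\mathbb E(\sum_{l\ge1}\psi_{i_l}^2)^{1/2}\le2\sqrt{B/n}$. $\square$

The third fact is the familiar trace-norm bound on factorizations through Hilbert space. It plays the part of the two contact points in Todd's proof of optimality.

**Lemma 3.4** *Let $a$ and $b$ be finitely supported random unit vectors in $\mathbb R^n$ with $\mathbb E\,aa^T=\mathbb E\,bb^T$. Let $\tilde a(a)$ and $\tilde b(b)$ lie within distance $1/5$ of $a$ and $b$. Suppose vectors $y(a)$ and $g(b)$ in some Euclidean space satisfy $\langle g(b),y(a)\rangle=\langle\tilde b(b),\tilde a(a)\rangle$ for all values of $a$ and $b$. Then $\max|y(a)|\cdot\max|g(b)|\ge1/2$.*

**Proof:** For a random vector $z$, let $M_z$ be the operator $\psi\mapsto\mathbb E[\psi z]$ on $L^2$ of its probability space. Its Hilbert–Schmidt norm is $(\mathbb E|z|^2)^{1/2}$.

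With $\Sigma:=M_aM_a^*=M_bM_b^*$, the nonzero singular values of $M_b^*M_a$ are the nonzero eigenvalues of $\Sigma$. So $M_b^*M_a$ has trace norm 1.

The trace norm of a product is at most the product of the Hilbert–Schmidt norms. Therefore $M_{\tilde b}^*M_{\tilde a}=M_g^*M_y$ has trace norm at least $1-\frac25-\frac1{25}>\frac12$, and at most $\max|g|\max|y|$. $\square$

Now choose $R$ with $n/R\ge T/2$, and a central pair $(\bar x,\bar s)\in E\times E^*$ with $\omega_R(\bar x,\bar s)\ge T/2$. Let $\delta$ be its gap, and let $(x^0,s^0)$ consist of $n$ copies of it. Lemma 2.2(a) provides $t,t'\in[\delta,R\delta]$, $a\in E$ and $b\in E^*$ with

$$G(\bar x+a,\bar s)\le t,\qquad G(\bar x,\bar s+b)\le t',\qquad|\langle b,a\rangle|\ge cT\sqrt{tt'}.\tag{3.6}$$

Put $h:=\delta/(4(\gamma+1)t)$. Then

$$G(\bar x+\lambda a,\bar s)\le2\delta+t\max\{\lambda,0\}\quad\text{for }-2h\le\lambda\le1.\tag{3.7}$$

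For $\lambda\ge0$ this is convexity, and for $\lambda<0$ it follows from (2.2) and (2.4). Primes will denote the corresponding dual quantities, such as $h':=\delta/(4(\gamma+1)t')$.

Let $G(v^\circ,\bar s)=G(\bar x,u^\circ)=0$. For $\xi,\xi'\in\mathbb R^n$, define vectors $y$ and $g$ with blocks

$$y_i:=\tfrac{14}{15}(v^\circ-\bar x)+\tfrac1{15}\xi_i\,a,\qquad g_i:=\tfrac{14}{15}(u^\circ-\bar s)+\tfrac1{15}\xi'_i\,b.\tag{3.8}$$

Consider a method making $N\le c_1T$ calls, where $c_1$ is small and depends only on $d$. If $N=0$, we take $\xi=\xi'=0$ and go straight to the final step below. Otherwise put
$$B:=200N,\qquad m:=\lfloor hn/(400B)\rfloor,\qquad m':=\lfloor h'n/(400B)\rfloor .$$
Since $hn\ge cn/R\ge cT$, a small $c_1$ makes $m$ positive, and likewise $m'$. Then (3.6) gives

$$|\langle b,a\rangle|\sqrt{mm'}\ge c\,n\delta\,T/N.\tag{3.9}$$

After $k$ calls, the adversary holds vectors $\xi,\xi'$ and subspaces $L_k\subseteq E^n$ and $M_k\subseteq(E^*)^n$ of dimension at most $k$. They have the following properties.

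(i) $L_k\subseteq M_k^\perp$, and every subspace $L$ between these two is consistent with all answers given.

(ii) The vectors (3.8) satisfy $y\in M_k^\perp$, $g\in L_k^\perp$ and $|\langle g,y\rangle|\le(\gamma+1)n\delta$.

(iii) $\xi=\frac12\mathbf 1_U-\rho$, where $|U|=km$, $\|\rho\|_\infty\le2h$ and $|\rho|^2\le2kmh$. The same holds with primes.

For $k=0$ these hold with $\xi=\xi'=0$, by (2.4).

Suppose $k<N$ and the next call is $(H,r)$. Use $H$ to identify $(E^*)^n$ with $E^n$ and to define orthogonality. Let a hat denote projection onto $Y:=(L_k+M_k)^\perp$. The scalar product of a vector in $M_k^\perp$ with one in $L_k^\perp$ equals that of their projections.

We will increase $\xi$ by $\frac12\zeta$ for some $\zeta\in\mathbb R^n$. This changes $y$ by the vector $\Delta y$ with blocks $\zeta_ia/30$. We require

$$\Delta y\in M_k^\perp,\qquad\widehat{\Delta y}\perp\hat r,\hat y,\hat g,\qquad\zeta\perp\rho,\tag{3.10}$$

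and one more homogeneous linear condition, specified below. Altogether there are at most $N+4\le5N$ conditions on $\zeta$.

Call an index $i$ *active* if $|\rho_i|\le h$. The other indices are frozen, as in the walk of Lovett and Meka [11]. Apply Lemma 3.3 to the coefficient vectors of the conditions, with their inactive entries set to zero. Then set the inactive entries of each $w^j$ to zero as well. For every active $j$ covered by the lemma, $e_j-w^j$ satisfies all the conditions.

Call such a $j$ *admissible* if also $j\notin U$. The lemma excludes at most $n/10$ indices. By (iii), at most $3Nm/h\le n/10$ indices are inactive or in $U$. So at least $4n/5$ indices are admissible. Our candidates are
$$\zeta_S:=\sum_{j\in S}(e_j-w^j),$$
where $S$ is a set of $m$ admissible indices.

We carry out this construction first on the dual side, with the dual form of (3.10) and no extra condition. Among the dual candidates we choose one maximizing $|\widehat{\Delta g}|$. We then carry it out on the primal side, with the extra condition $\widehat{\Delta y}\perp\widehat{\Delta g}$, and choose a candidate maximizing $|\widehat{\Delta y}|$.

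To bound these maxima, let $I$ be the set of indices admissible on both sides, so that $|I|\ge n/2$. For a uniformly random $m$-subset $S$ of $I$, normalize $\mathbf 1_S-(m/|I|)\mathbf 1_I$ to a unit vector. By symmetry, its second moment matrix is $\Pi/(|I|-1)$, where $\Pi$ projects onto the vectors supported in $I$ with sum zero. This matrix does not depend on $m$, so it is the same on the dual side.

The distance from this unit vector to $\zeta_S/\sqrt m$ is at most
$$\sqrt{2m/|I|}+2\sqrt{mB/n}\le1/5 .$$
For any primal and dual candidates, the projected increments have scalar product $\langle b,a\rangle\langle\zeta'_{S'},\zeta_S\rangle/900$. Lemma 3.4 and (3.9) now show that the chosen increments satisfy
$$|\widehat{\Delta y}|\,|\widehat{\Delta g}|\ge\frac{|\langle b,a\rangle|\sqrt{mm'}}{1800}\ge3(\gamma+1)n\delta,$$
if $c_1$ is small enough.

Apply Lemma 3.2 in $Y$ to $\hat r,\hat y,\hat g,\widehat{\Delta y},\widehat{\Delta g}$, obtaining $p$. The adversary answers with $p$ plus the projection of $r$ on $L_k$, and sets
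$$L_{k+1}:=L_k+\mathbb Rp,\qquad M_{k+1}:=M_k+\mathbb R(\hat r-p).$$
These spaces are orthogonal. The answer lies in $L_{k+1}$ and its difference from $r$ lies in $M_{k+1}$, so (i) persists.

The linear equations of Lemma 3.2 give the two inclusions in (ii) for $y+\Delta y$ and $g+\Delta g$. The orthogonality conditions leave $\langle g,y\rangle$ unchanged.

For (iii), we add $S$ to $U$ and $\Delta\rho:=\frac12\sum_{j\in S}w^j$ to $\rho$. Only active entries change, each by at most $mB/n\le h$. Since $e_j-w^j\perp\rho$, we have $2\langle\rho,\Delta\rho\rangle=\sum_{j\in S}\rho_j\le mh$. Also $|\Delta\rho|^2\le m^2B/n\le mh$. This proves (iii).

For the final step, note that after the last call $-2h\le\xi_i\le1$ and $\sum_i\max\{\xi_i,0\}\le3hn$. Put $\tilde x:=x^0+y$ and $\tilde s:=s^0+g$. Convexity and (3.7) give
$$G(\tilde x,s^0)\le\tfrac1{15}(2n\delta+3hnt)\le n\delta/5,$$
and likewise $G(x^0,\tilde s)\le n\delta/5$.

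Both $L':=L_N+\mathbb Ry$ and $L'':=(M_N+\mathbb Rg)^\perp$ are consistent with the answers. So the method returns the same pair $(x,s)$ for both, and we may suppose that it is feasible for both. Then $\langle s-s^0,\tilde x-x^0\rangle=0$, and (2.1) gives
$$G(x^0,s)\ge n\delta-G(\tilde x,s^0)\ge4n\delta/5 .$$
In the same way $L''$ gives $G(x,s^0)\ge4n\delta/5$. A last use of (2.1) yields
$$G(x,s)=G(x,s^0)+G(x^0,s)-n\delta\ge3n\delta/5 .$$
This establishes

**Theorem 3.2** *For every regular $f$ and every $n$, there is a central start with the following property. Every deterministic method making at most $c\,T(n)$ calls fails, for some $L$, to return a feasible pair with at most half the initial gap.* $\square$

Theorems 3.1 and 3.2 prove (1.4). We now determine how $\kappa$ can grow. For $M\ge1$, call $f$ *$M$-symmetric* if
$$G(v,s)\le M\,G(x,u)\quad\text{for all complementary pairs }(x,s)\text{ and }(v,u).$$
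For differentiable $f$, these two values of $G$ are the Bregman divergence $f(v)-f(x)-\langle f'(x),v-x\rangle$ and its reverse. The condition is self-dual. For differentiable strictly convex functions on $E$, it is a form of the engulfing property from the theory of the Monge–Ampère equation; see Forzani and Maldonado [7]. Growth estimates like (3.11) and (3.12) below belong to that theory.

**Proposition 3.1** *(a) If $f$ is not $M$-symmetric for any $M$, then $\kappa(R)\ge cR$ for all $R\ge1$.*

*(b) If $f$ is $M$-symmetric, then $\kappa(R)\le C_MR^{1/2-1/(M+1)}$, where $C_M$ depends only on $M$ and $d$.*

**Proof:** (a) Fix $\lambda\in(0,1/16]$. There are complementary pairs $(x_0,s_1)$ and $(x_1,s_0)$ with
$$D:=G(x_1,s_1)>0,\qquad G(x_0,s_0)\le\delta:=\lambda^2D .$$
Put $x_\mu:=x_0+\mu(x_1-x_0)$ and $s_\mu:=s_0+\mu(s_1-s_0)$. Since $G$ is convex in each argument, $G(x_\lambda,s_\lambda)\le2\delta$. Lemma 2.1 and (2.1) give a central pair $(x,s)$, with gap in $[c_0\delta,\delta]$, such that $G(x_\lambda,s)+G(x,s_\lambda)\le3\delta$.

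The function $\mu\mapsto G(x_\mu,s)-G(x_\mu,s_0)$ is affine. It is at least $-\delta$ at $0$ and at most $3\delta$ at $\lambda$. Its value at $1$ is $G(x_1,s)$, which is therefore at most $4\delta/\lambda=4\lambda D$. Dually, $G(x,s_1)\le4\lambda D$.

By (2.1), $\langle s_1-s,x_1-x\rangle\ge D-8\lambda D\ge D/2$. Hence $\kappa(4/(c_0\lambda))\ge1/(8\lambda)$. Together with $\kappa\ge1$, this proves (a).

(b) Let $(x,s)$ be complementary, and put $D(w):=G(x+w,s)$ and $D_*(k):=G(x,s+k)$. Suppose $x+w$ is interior to $\operatorname{dom}f$, and let $\psi(\mu):=D(\mu w)$. For $0<\mu\le1$, the point $x+\mu w$ has a complementary partner $u$. Wherever $\psi$ is differentiable, (2.1) gives
$$\mu\psi'(\mu)=\psi(\mu)+G(x,u)\ge(1+1/M)\psi(\mu).$$
Integrating, $D(\mu w)\le\mu^{1+1/M}D(w)$. This extends to all $w$ because $f$ is closed, and it holds for $D_*$ by duality.

By (2.2), $D(w)=\sup_k\{-\langle k,w\rangle-D_*(k)\}$. Substituting $k=\lambda^Mk'$ in the formula for $D(\lambda w)$ gives

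$$D(\lambda w)\le\lambda^{M+1}D(w)\quad\text{for }\lambda\ge1.\tag{3.11}$$

Taking $x$ interior to the domain, we see that $f$ is finite everywhere. So is $f_*$, and thus every point of $E$ or $E^*$ has a complementary partner.

Let $u$ be a partner of $x+w$. Then $\langle u-s,w\rangle\le0$, so (2.1) gives $D(-w)\le G(x-w,u)$. Applying (3.11) at the pair $(x+w,u)$, we find

$$D(-w)\le2^{M+1}G(x,u)\le2^{M+1}M\,D(w).\tag{3.12}$$

Now let $(x,s)$ be any pair. Suppose that $G(x,s)\le t$, $G(v,s)\le t$ and $G(x,u)\le t'$, where $0<t\le t'$. Put $\lambda:=(t'/t)^{1/(M+1)}$. Let $v^\circ$ be a partner of $s$, and write
$$x\pm\lambda(v-x)-v^\circ=(x-v^\circ)\pm\lambda(v-v^\circ)\mp\lambda(x-v^\circ).$$
Convexity, with (3.11) and (3.12) at $(v^\circ,s)$, gives $G(x\pm\lambda(v-x),s)\le C_Mt'$. Then (2.1), used with both signs, yields

$$|\langle u-s,v-x\rangle|\le C_M\,t'/\lambda=C_M\sqrt{tt'}\,(t'/t)^{1/2-1/(M+1)}.\tag{3.13}$$

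The case $t\ge t'$ is dual, and Lemma 2.2(a) completes the proof. $\square$

Substituting these bounds in (1.3) and (1.4) gives the gap theorem.

**Theorem 3.3** *Let $f$ be regular. If $f$ is not $M$-symmetric for any $M$, then*
$$c\sqrt n\le Q_f(n)\le C\sqrt n\,\log(2n).$$
*If $f$ is $M$-symmetric, then*
$$Q_f(n)\le C_M\,n^{(M-1)/(3M+1)}\log(2n),$$
*and this exponent is less than $1/3$.* $\square$

In the second case the method needs no centrality assumption. Indeed, (3.13) with $t=t'$ and (2.1) give $G(v,u)\le C_M(G(v,s)+G(x,u)+G(x,s))$. Given any feasible pair with positive gap, apply Lemma 2.1 to each of its blocks, with $\delta$ equal to the average gap. The resulting reference pair satisfies (3.4) with $C_M$ in place of $4d+4$, which is enough for the first stage.

Finally, every exponent below $1/3$ occurs.

**Proposition 3.2** *Let $E=\mathbb R$ and $f(x)=|x|^p/p$, with $1<p<\infty$. Up to factors depending only on $p$, we have $\kappa(R)=R^{|1/2-1/p|}$, and hence $T(n)=n^{|p-2|/(2p+|p-2|)}$.*

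**Proof:** In this proof constants depend on $p$. By duality we may assume $p\ge2$. Let $1/p+1/q=1$, and write $x=\operatorname{sgn}(X)|X|^{2/p}$ and $s=-\operatorname{sgn}(S)|S|^{2/q}$.

As a function of $(X,S)$, $G$ is homogeneous of degree two. It vanishes only when $X=S$, and does so to exactly second order away from the origin. So it lies between two constant multiples of $(X-S)^2$.

Suppose $(x,s)$ has gap $\delta$, and put $z:=|X|+\sqrt\delta$. If $G(v,s)\le t$ and $G(x,u)\le t'$ with $t,t'\ge\delta$, this comparison gives
$$|v-x|\le C\sqrt t\,z^{2/p-1},\qquad|u-s|\le C\sqrt{t'}\,(z+\sqrt{t'})^{1-2/p}.$$
Hence $\kappa(R)\le CR^{1/2-1/p}$.

Conversely, Lemma 2.1 with $\delta=1$ and $u=v=0$ gives a central pair with $|x|,|s|\le C$ and gap $\delta_0\in[c_0,1]$. The level set of $G(\cdot,s)$ at $\delta_0$ is an interval of length at least $c$. That of $G(x,\cdot)$ at $R\delta_0$ has length at least $cR^{1/q}$. So $\kappa(R)\ge cR^{1/q-1/2}=cR^{1/2-1/p}$. $\square$

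## 4 Discussion

The criterion in Theorem 3.3 is easy to test. The following functions all fall on the $\sqrt n$ side.

- For the indicator function of any solid pointed closed convex cone, use the complementary pairs $(x,0)$ and $(0,s)$ with $\langle s,x\rangle>0$.
- For $|x|$, use $(1,-1)$ and $(0,1)$.
- For the Huber, logistic and exponential losses, fix one point at the origin and send the other to infinity along an asymptotically linear branch. The entropy follows by duality.

Smoothness and strict convexity do not decide the matter. The function $\max\{x,0\}^3+\min\{x,0\}^2$ fails the test at the points $-k$ and $k^{2/3}$ as $k\to\infty$. Its exponent is therefore $1/2$, although those of $|x|^3$ and $x^2$ are $1/7$ and $0$.

The results also give Todd's criterion a justification in terms of complexity. Our method chooses its operator block by block from the dual ellipsoid problem (2.5), and keeps it for a whole stage. By Theorem 3.2, dense operators chosen afresh at every call can save at most a logarithmic factor in the worst case.

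The results have several limits.

- The constants depend on the block dimension $d$, so nothing is claimed about a single cone of growing dimension.
- The lower bound concerns deterministic methods and one halving of the gap. It is a worst case over $L$, and better bounds are possible when $L$ or $L^\perp$ has small dimension [10].
- We count only calls. Between calls our method solves convex problems involving $f$ and the vectors already returned, and we have not bounded their arithmetic cost.
- We do not know whether the logarithm in (1.4), which enters only through the chaining in Lemma 3.1, can be removed.

## References

[1] D. Adil, B. Bullins, and S. Sachdeva, *Unifying width-reduced methods for quasi-self-concordant optimization*, Advances in Neural Information Processing Systems **34** (2021).

[2] D. Adil, R. Kyng, R. Peng, and S. Sachdeva, *Iterative refinement for $\ell_p$-norm regression*, Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms, 2019, pp. 1405–1424.

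[3] S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li, *An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time*, Proceedings of the 50th ACM Symposium on Theory of Computing, 2018; arXiv:1711.01328.

[4] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs*, Proceedings of the 43rd ACM Symposium on Theory of Computing, 2011, pp. 273–282.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, *Uniform sampling for matrix approximation*, Proceedings of Innovations in Theoretical Computer Science, 2015, pp. 181–190.

[6] A. Ene, T. D. Nguyen, and A. Vladu, *Improved $\ell_p$ regression via iteratively reweighted least squares*, arXiv:2510.01729, 2025.

[7] L. Forzani and D. Maldonado, *Properties of the solutions to the Monge–Ampère equation*, Nonlinear Analysis **57** (2004), 815–829.

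[8] S. Jiang, R. Kyng, and G. Zöcklein, *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.

[9] F. John, *Extremum problems with inequalities as subsidiary conditions*, Studies and Essays Presented to R. Courant, Interscience, New York, 1948, pp. 187–204.

[10] Y. T. Lee and A. Sidford, *Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves*, arXiv:1910.08033, 2019.

[11] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM Journal on Computing **44** (2015), 1573–1582.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[13] Y. E. Nesterov and A. S. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, Philadelphia, 1994.

[14] Y. E. Nesterov and M. J. Todd, *Self-scaled barriers and interior-point methods for convex programming*, Mathematics of Operations Research **22** (1997), 1–42.

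[15] R. T. Rockafellar, *Convex analysis*, Princeton University Press, Princeton, 1970.

[16] M. Sion, *On general minimax theorems*, Pacific Journal of Mathematics **8** (1958), 171–176.

[17] M. J. Todd, *Largest dual ellipsoids inscribed in dual cones*, Mathematical Programming **117** (2009), 425–434.

[18] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research **62** (1996), 233–252.
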